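# A LIPSCHITZ SELECTION THEOREM IN THE MEAN FOR STOCHASTIC MATHEMATICAL PROGRAMS WITH NONSMOOTH EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two stage stochastic programs whose second stage is a system of $n$ Lipschitz equations with several solutions. Such a system may have neither a continuous solution selection nor a uniquely solvable regularization. We prove that it has a randomized selection of exact solutions which is Lipschitz continuous in the mean with respect to the first stage variable. The hypotheses are compactness of the solution set, nonzero Brouwer degree, and an $O(\varepsilon^n)$ bound on a weighted expected volume of the $\varepsilon$-approximate solutions. They cover every Lipschitz variational inequality on a compact convex set with additive nondegenerate Gaussian noise, with no monotonicity or $P_0$ condition. For bounded Lipschitz costs and a convex feasible set, stationary points of suitably mollified sample average approximations then accumulate, with probability 1, only at Clarke stationary points of the true problem. The construction also shows that a continuous $W^{1,n-1}$ map has a right inverse of bounded variation on every component where its degree is nonzero. The constants depend on $n$, and we do not claim that the selection is efficiently computable.

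**Key words.** equilibrium selection, nonsmooth equations, Brouwer degree, sample average approximation, convergence of stationary points, bounded variation

**AMS subject classifications.** 90C15, 90C31, 90C33, 54C65, 26B30

## 1. Introduction.

This paper is concerned with the program

$$\min_{x\in\mathcal X}\quad \vartheta(x):=\mathbb E\,[f(x,y(x,\xi,u),\xi)], \tag{1}$$

where $\mathcal X\subset\mathbb R^m$ is nonempty, compact, and convex, $\xi$ is a random vector with values in a Borel set $\Xi\subset\mathbb R^d$, and $y(x,\xi,u)\in\mathbb R^n$ is selected among the solutions of a system of $n$ nonsmooth equations

$$H(x,y,\xi)=0. \tag{2}$$

The *seed* $u$ is uniform on $[0,1]$ and independent of $\xi$. It is an extra component of the random data which enters neither $f$ nor $H$.

This model was proposed by Meng and Xu [21]. Typically $x$ is a leader's decision and (2) describes the equilibria of the followers. The leader does not plan for the best or the worst equilibrium, but for one that is chosen consistently for all $x$. The model is useful only if this choice can be made with some regularity, since a merely measurable choice may leave (1) without a minimizer.

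In [21], $H$ is approximated by a function $R(\cdot,\mu)$ with exactly one zero, and the selection is the limit of that zero as $\mu\downarrow0$. The analysis assumes that the limit exists, that the regularized solutions are Lipschitz in $x$ uniformly in $\mu$, and that the multipliers are integrably bounded. A regularization is constructed for box constrained variational inequalities with $P_0$-functions, and the authors point out that one need not exist in general. Indeed, a scalar piecewise affine equation with three solutions can have no regularization and no continuous selection (Example 5.3). This leaves a basic question about the model: *does a general nonsmooth equilibrium system have any selection for which* (1) *is a Lipschitz program?*

We answer this question affirmatively under Assumption 2.1 below, which asks for Lipschitz data, a compact solution set, nonzero degree, and a volume bound with a constant $\kappa$. We construct a selection of exact solutions, independent of $f$, such that

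$$\mathbb E\,\|y(x,\xi,u)-y(x',\xi,u)\|\le C_n\,\kappa\,\|x-x'\|, \tag{3}$$

where $C_n$ depends only on $n$.

The idea is as follows. The solutions of (2), weighted by their indices, form a signed measure which moves in a controlled way in the transportation distance, even when solutions are created or destroyed. We must draw one atom of this measure in a stable manner. Random bisection does not immediately suffice. Moving one atom by $\delta$ changes the choice at scale $\rho$ with probability of order $\delta/\rho$, and then changes the outcome by order $\rho$. Summing over the scales gives only $\delta\log(1/\delta)$. We remove the logarithm with a search that discards the surroundings of a box only when few boxes nearby have positive degree. The error made at each scale can then be bounded by the distance from the moving atom to the final outcome, and these bounds sum geometrically.

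Work on stochastic mathematical programs with equilibrium constraints (SMPECs) commonly obtains Lipschitz dependence from strong monotonicity or local regularity of the second stage; see [7, 11]. For problems with several solutions, Han and Pang [16] give sufficient conditions for continuous selections, and Salas and Svensson [26] study the continuity of beliefs over the followers' solutions. Recent regularization approaches include [8, 27]. Degree theory has long been used for the stability of the solution *set* [23]. The $L^1$-continuous selections of Bressan and Colombo [5] require lower semicontinuity, which fails when solutions disappear. In analysis, bounded variation is known for monotone maps [1], for inverses of $W^{1,n-1}$ homeomorphisms [10], and for suitably chosen roots of polynomials with sufficiently smooth coefficients [24]. We know of no earlier result that yields (3), or a right inverse of bounded variation, for noninjective Lipschitz systems without such structure.

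Several of our tools are borrowed. Bisection guided by the degree is classical [19]. Rounding with shared randomness is used in [6, 20], and the logarithmic loss is familiar from embeddings of the transportation distance into $L^1$, where bounded distortion is impossible [22]. Lemma 3.3 is a version of the slicing estimate in [3, 18]. The mollification in section 4 follows [12]. The new ingredients are the scheme of Definition 2.3 and its analysis.

Our main contributions are these. We give a randomized rule which selects a positive atom of an integer-valued measure of positive total mass and is Lipschitz in the mean, uniformly in the number of atoms (Theorem 3.1). We deduce (3) under Assumption 2.1 (Theorem 3.4). We extend the bounded variation theorem of Csörnyei, Hencl, and Malý [10] from homeomorphisms to continuous maps of nonzero degree (Theorem 3.5). For bounded Lipschitz costs, we prove convergence of a mollified sample average approximation (SAA) to Clarke stationary points of $\vartheta$ itself (Theorem 4.1). Finally, we treat nonmonotone Lipschitz variational inequalities on compact convex sets with additive noise (Theorem 5.1).

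There are two limitations. Our assumption makes the solution set finite with probability 1 (w.p.1) at each fixed $x$, so it excludes problems such as [21, Example 5.5], which has a continuum of solutions for every $\xi$. Also, $C_n$ grows rapidly with $n$, and the rule uses all solutions and their indices. The results establish existence and stability, not a fast algorithm.

Section 2 describes the selection scheme, and section 3 proves its Lipschitz continuity. Section 4 deals with SAA, and section 5 with SMPECs and examples. The main technical lemma is proved in the appendix.

## 2. Preliminaries and a selection scheme.

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $|\cdot|$ for the maximum norm. The closed Euclidean unit ball is $\mathcal B$, and its volume in $\mathbb R^n$ is $\omega_n$. The letter $C$ denotes a positive constant which depends only on $n$ and may change from line to line.

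### 2.1. Preliminaries.

A *cycle* is a finite sum $T=\sum_i t_i\delta_{y_i}$ of Dirac measures on $\mathbb R^n$ with integer weights. Its *total charge* is $T(\mathbb R^n)$, and $T|_K$ is its restriction to a set $K$. A point $y$ is a *positive atom* if $T(\{y\})>0$. For cycles of equal total charge, let

$$\mathrm d(T,T'):=\sup\Big\{\int\psi\,d(T'-T)\ :\ \psi\text{ is 1-Lipschitz for }\|\cdot\|\Big\}.$$

By duality and integrality for the transportation problem, there are finitely many points $a_j,b_j$ in the union of the two supports such that

$$T'-T=\sum_j(\delta_{b_j}-\delta_{a_j}),\qquad \mathrm d(T,T')=\sum_j\|a_j-b_j\|. \tag{4}$$

Let $\mathcal O\subset\mathbb R^n$ be open and let $h:\mathcal O\to\mathbb R^n$ be continuous with a compact zero set. Its degree $\deg(h,\mathcal O)$ is the Brouwer degree at $0$ on any relatively compact open subset of $\mathcal O$ containing the zeros [14]. The index of an isolated zero is the degree on a small ball around it. If there are finitely many zeros, the *index cycle* of $h$ is $\sum_{h(y)=0}\operatorname{ind}(h,y)\,\delta_y$. Its total charge is $\deg(h,\mathcal O)$.

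*Assumption* 2.1. The set $\mathcal U\subset\mathbb R^m$ is compact and convex, $\mathcal O\subset\mathbb R^n$ is open, $H:\mathcal U\times\mathcal O\times\Xi\to\mathbb R^n$ is Borel measurable, and the following hold.

(a) For every $\xi$, $H(\cdot,\cdot,\xi)$ is Lipschitz with modulus $L(\xi)>0$, where $L$ is Borel measurable.

(b) For every $\xi$, the set $Z(\xi):=\{(x,y)\in\mathcal U\times\mathcal O: H(x,y,\xi)=0\}$ is compact and $\deg(H(x,\cdot,\xi),\mathcal O)\ne0$.

(c) There are $\kappa,\varepsilon_0>0$ such that, for all $x\in\mathcal U$ and $0<\varepsilon\le\varepsilon_0$,

$$\mathbb E\big[L(\xi)^n\operatorname{vol}\{y\in\mathcal O:\|H(x,y,\xi)\|\le\varepsilon\}\big]\le\kappa\,\varepsilon^n. \tag{5}$$

*Remark* 2.2. The degree in (b) is independent of $x$ by homotopy invariance. By Fubini's theorem, (c) holds if $\mathcal O$ and $L$ are bounded and $H(x,y,\xi)$ has a density bounded near $0$, uniformly in $(x,y)$. This is a standard nondegeneracy condition for random fields [4], and it does not require the noise to be additive.

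### 2.2. A selection scheme.

A *box* is a set $Q=\prod_{i=1}^n[s_i,t_i)$ with $s_i<t_i$. Its center is $q(Q)$, and its *width* is $\max_i(t_i-s_i)$. We identify $Q$ with $(s,t)\in\mathbb R^{2n}$ and measure families of boxes by the Lebesgue measure $\lambda$. Fix

$$c:=16^{-n}/6,\qquad M:=36\,n\,32^n,\qquad A:=2M,\qquad B:=2A+4. \tag{6}$$

Given an initial box $K_0$ of width $\rho$, put $\rho_k:=\rho M^{-k-1}$ for $k\ge-1$, and $\lambda_k:=\rho_k^{-2n}\lambda$. Let $\mathcal Q_k(z,R)$ be the family of boxes of width at most $\rho_k$ with $|q(Q)-z|\le R\rho_k$. Then $\lambda_k(\mathcal Q_k(z,R))=(2R)^n$. For a cycle $S$, define

$$\mathcal P_k(S,z,R):=\{Q\in\mathcal Q_k(z,R):S(Q)>0\},\qquad \alpha_k(S,z):=\lambda_k(\mathcal P_k(S,z,A)).$$

Finally, let $\theta(t):=\min\{1,\max\{0,2-t/c\}\}$.

**DEFINITION 2.3.** *Let $T$ be a cycle of positive total charge supported in $K_0$, and let $z_0:=q(K_0)$. At level $k=0,1,\dots$, given the state $(K_k,z_k)$, put $S:=T|_{K_k}$ and proceed as follows.*

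*Step* 1. *Propose independent boxes, uniformly distributed in $\mathcal Q_k(z_k,B)$. Accept the first box $Q$ with $S(Q)>0$.*

*Step* 2. *Set $z_{k+1}:=q(Q)$. With probability $\theta(\alpha_{k+1}(S,z_{k+1}))$ make a* cut, *that is, set $K_{k+1}:=K_k\cap Q$. Otherwise set $K_{k+1}:=K_k$.*

*The selected point is $\sigma(T,u):=\lim_k z_k$.*

The seed $u$ encodes, independently for each level, a sequence of uniform boxes in $\mathcal Q_k(0,B)$ and a uniform number in $[0,1)$. The boxes are translated by $z_k$ to give the proposals, and a cut is made if the number is less than $\theta$. The same seed is used for all cycles. We write $\mathbb E_u$ for expectation over the seed.

A state $(K,z)$ at level $k$ is called *admissible* if $\alpha_k(T|_K,z)\ge c$.

**LEMMA 2.4.** *The initial state is admissible, and so is every possible successor of an admissible state. If the scheme is run from an admissible state $(K,z)$ at level $k$, then w.p.1 it produces a positive atom $\sigma$ of $T$, and*

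$$\sigma\in K,\qquad |\sigma-z|\le2B\rho_k. \tag{7}$$

*Proof.* Let $S$ have positive total charge and be supported in a box with center $z$ and width at most $\rho_{k-1}$. Fix side lengths $\ell\in(0,\rho_k]^n$. Every translate of the grid with these side lengths has a cell of positive charge. Hence the centers of the boxes with sides $\ell$ and positive charge form a set of volume at least $\prod_i\ell_i$. These centers lie within $M\rho_k$ of $z$. Integrating over $\ell$ gives $\alpha_k(S,z)\ge2^{-n}\ge c$.

This proves admissibility initially and after a cut. If there is no cut, then $\theta<1$, and so $\alpha_{k+1}>c$.

In an admissible state, Step 1 terminates w.p.1. The bound $|z_{l+1}-z_l|\le B\rho_l$ gives convergence and the inequality in (7). Every accepted box contains a positive atom of $T|_K$. There are finitely many such atoms and the widths tend to zero, so the limit is one of them. ∎

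On the null event that some Step 1 does not terminate, we let $\sigma$ be the lexicographically least positive atom. The map $\sigma$ is then Borel measurable in the seed, the initial box, and the list of atoms and weights.

## 3. Lipschitz continuity in the mean.

### 3.1. Selection from a cycle.

The following theorem is the core of the paper.

**THEOREM 3.1.** *If $T$ and $T'$ are cycles supported in $K_0$ with the same positive total charge, then*

$$\mathbb E_u\|\sigma(T,u)-\sigma(T',u)\|\le C\,\mathrm d(T,T'),$$

*where $C$ depends only on $n$.*

The proof needs an estimate for a single level. Fix $T$, a point $a\in\mathbb R^n$, and an admissible state $(K,z)$ at level $k$. Write $S:=T|_K$ and $\mathcal P:=\mathcal P_k(S,z,B)$. Let $D$ be the expectation of $|\sigma-a|$ when the scheme is run from this state.

For a box $Q$ of width at most $\rho_l$ with $S(Q)>0$, let $V_l(Q)$ be the expectation of $|\sigma-a|$ when the scheme is run from Step 2 of level $l$, with $K_l=K$ and accepted box $Q$. This quantity does not depend on $z_l$. Note that $D$ is the average of $V_k$ over $\mathcal P$.

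**LEMMA 3.2.** *In this setting the following statements hold:*

(i) $V_k(Q)\le CD$ *for every $Q\in\mathcal P$ with $|q(Q)-a|\le\rho_k$;*

(ii) $\lambda_k(\mathcal F)\le CD/\rho_k$, *where*

$$\mathcal F:=\{Q\in\mathcal P:\ |q(Q)-a|\le(A+1)\rho_{k+1},\ \ \alpha_{k+1}(S,q(Q))<3c\}.$$

The proof is given in the appendix.

*Proof of Theorem* 3.1. By (4) and the triangle inequality, we may assume that $T'=T+\delta_b-\delta_a$, with $a,b\in K_0$ and $\delta:=|a-b|>0$. Let $k_*$ be the least $k\ge0$ with $2n\delta>c\rho_{k+1}$. Then $\rho_{k_*}\le C\delta$.

Say that a box *separates* if it contains exactly one of $a,b$. For some $i$, such a box has an endpoint $s_i$ or $t_i$ between $a_i$ and $b_i$. Each of its other sides contains $a_j$ or $b_j$. Therefore

$$\lambda_l\{Q: Q\text{ separates and has width at most }\rho_l\}\le2n\delta/\rho_l. \tag{8}$$

If $0\le l\le k_*$ and $k_*>0$, the centers of these boxes lie within $\rho_l/2+\delta\le\rho_l$ of $a$.

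Run the scheme for $T$ and $T'$ with the same seed, and mark the objects of the second run by primes. Suppose that at a level $k<k_*$ both runs are in the same state $(K,z)$ and that $K$ does not separate, as is the case initially. Then $S(Q)=S'(Q)$ for every box that does not separate. Let $\mathcal S$ be the family of separating boxes in $\mathcal Q_k(z,B)$, so that $\mathcal S\cup\mathcal P=\mathcal S\cup\mathcal P'$. We say that the runs *split* at level $k$ if one of the following events occurs:

- $E_1$: the first proposal in $\mathcal S\cup\mathcal P$ belongs to $\mathcal S$;
- $E_2$: $E_1$ fails, so that both runs accept the same box, but only one of them cuts.

If they do not split, they enter level $k+1$ in a common state whose box does not separate. We estimate the two events conditionally on the levels before $k$.

By (8) and admissibility, $E_1$ has probability at most $2n\delta/(c\rho_k)$. Let $Q$ be the separating proposal in question. If $Q\in\mathcal P$, the first run accepts it, and the conditional expectation of $|\sigma-a|$ is $V_k(Q)\le CD$ by Lemma 3.2(i). If $Q\notin\mathcal P$, the first run continues with fresh proposals, and the conditional expectation is $D$. Thus $E_1$ contributes at most $C\delta D/\rho_k$ to the expectation of $|\sigma-a|$.

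Now suppose that $E_1$ fails, and let $Q$ be the common accepted box. On this event $Q$ has density at most $1/c$ with respect to $\lambda_k$. Put $\alpha:=\alpha_{k+1}(S,q(Q))$ and $\alpha':=\alpha_{k+1}(S',q(Q))$. By (8),

$$|\alpha-\alpha'|\le2n\delta/\rho_{k+1}\le c,$$

and $\alpha=\alpha'$ unless $|q(Q)-a|\le(A+1)\rho_{k+1}$. Given $Q$, the probability of $E_2$ is $|\theta(\alpha)-\theta(\alpha')|\le C\delta/\rho_k$. It vanishes unless $\alpha\ne\alpha'$ and $\min\{\alpha,\alpha'\}<2c$, and these conditions force $Q\in\mathcal F$. For $Q\in\mathcal F$, (7) gives $|\sigma-a|\le C\rho_k$. By Lemma 3.2(ii), $E_2$ also contributes at most $C\delta D/\rho_k$.

A split is possible only if $|z-a|\le(B+3)\rho_k$. In that case $|\sigma-a|\le(3B+3)\rho_k$ w.p.1, whether or not the runs split. Since $D$ is the conditional expectation of $|\sigma-a|$, we obtain

$$\mathbb E_u\big[|\sigma-a|\,\mathbf 1\{\text{first split at level }k\}\big]\le C\delta\;\mathbb E_u\Big[\frac{|\sigma-a|}{\rho_k}\,\mathbf 1\{|\sigma-a|\le(3B+3)\rho_k\}\Big]. \tag{9}$$

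For every $t\ge0$, the sum of $t/\rho_k$ over those $k$ with $t\le(3B+3)\rho_k$ is at most $2(3B+3)$. Summing (9) over $k<k_*$ therefore gives

$$\mathbb E_u\big[|\sigma-a|\,\mathbf 1\{\text{a split occurs before level }k_*\}\big]\le C\delta.$$

The same argument, with Lemma 3.2 applied to $T'$ and the same point $a$, gives this bound for $|\sigma'-a|$. If no split occurs before level $k_*$, then $|\sigma-\sigma'|\le4B\rho_{k_*}\le C\delta$ by (7). Adding the three bounds proves the theorem. ∎

### 3.2. Selection from the solutions of an equation.

Fix a smooth probability density $\chi$ on $\mathbb R^n$ supported in $\mathcal B$, and put $\chi_\varepsilon:=\varepsilon^{-n}\chi(\cdot/\varepsilon)$. The adjugate of a matrix is denoted by $\operatorname{adj}$.

**LEMMA 3.3.** *Let $h:[0,1]\times\mathcal O\to\mathbb R^n$ be locally Lipschitz with a compact zero set. Suppose that $h(0,\cdot)$ and $h(1,\cdot)$ have finitely many zeros, with index cycles $T_0$ and $T_1$. Then*

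$$\mathrm d(T_0,T_1)\le\liminf_{\varepsilon\downarrow0}\int_0^1\!\!\int_{\mathcal O}\chi_\varepsilon(h)\,\|\nabla_yh\|^{n-1}\|\partial_th\|\,dy\,dt. \tag{10}$$

*Proof.* The total charges agree by homotopy invariance. Let $y_1,\dots,y_p$ be the zeros of the two maps. In the definition of $\mathrm d$ it suffices to use smooth functions that are constant near each $y_i$. Indeed, let $\psi$ be 1-Lipschitz and $0<\tau<1$. For small $r>0$, the function

$$\min_i\big[(1-\tau)\psi(y_i)+(\|y-y_i\|-r)_+\big]$$

is 1-Lipschitz and equals $(1-\tau)\psi(y_i)$ near $y_i$. We may mollify it and let $\tau\downarrow0$.

Take such a $\psi$, constant on disjoint closed balls around the $y_i$. Take a relatively compact open set $\mathcal O'\subset\mathcal O$ containing these balls and the zeros of every $h(t,\cdot)$. For small $\varepsilon$ we have $\|h\|>2\varepsilon$ on $[0,1]\times\partial\mathcal O'$. For $t=0,1$ we also have $\|h\|>2\varepsilon$ on $\overline{\mathcal O'}$ outside the interiors of the balls.

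Let $g$ be smooth with $\|g-h\|<\varepsilon$ on $[0,1]\times\overline{\mathcal O'}$. For $t=0,1$, the maps $g(t,\cdot)$ and $h(t,\cdot)$ have the same degree on each ball. The integral formula for the degree gives

$$\int\psi\,dT_t=\int_{\mathcal O'}\psi\,\chi_\varepsilon(g)\det\nabla_yg\,dy,\qquad t=0,1.$$

By Piola's identity,

$$\partial_t\big(\chi_\varepsilon(g)\det\nabla_yg\big)=\operatorname{div}_y\big(\chi_\varepsilon(g)\operatorname{adj}(\nabla_yg)\,\partial_tg\big).$$

We integrate by parts and use $\|\operatorname{adj}\nabla_yg\|\le\|\nabla_yg\|^{n-1}$ to get

$$\int\psi\,d(T_1-T_0)\le\int_0^1\!\!\int_{\mathcal O'}\chi_\varepsilon(g)\|\nabla_yg\|^{n-1}\|\partial_tg\|\,dy\,dt.$$

Extend $h$ to be constant in $t$ for $t\le0$ and for $t\ge1$, and let $g$ run through its mollifications. They converge uniformly, and their derivatives converge boundedly almost everywhere. Hence the last inequality holds with $h$ in place of $g$, and (10) follows. ∎

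We can now prove the main result.

**THEOREM 3.4.** *Let Assumption* 2.1 *hold. There is a Borel map $y:\mathcal U\times\Xi\times[0,1]\to\mathcal O$ such that*

(i) $H(x,y(x,\xi,u),\xi)=0$ *for all $(x,\xi,u)$;*

(ii) *for each $x$, w.p.1, $y(x,\xi,u)$ is an isolated solution whose index has the sign of the degree;*

(iii) *inequality* (3) *holds for all $x,x'\in\mathcal U$, with $C_n$ depending only on $n$.*

*Proof.* Changing the sign of $H_1$ for those $\xi$ with negative degree, we may assume that the degree is positive.

Suppose that (2) has at least $j$ solutions. For small $\varepsilon$, the set in (5) contains $j$ disjoint balls of radius $\varepsilon/L(\xi)$. By Fatou's lemma, the expected number of solutions is at most $\kappa/\omega_n$. In particular, for each $x$ the solution set is finite w.p.1.

Let $r(\xi):=1+\max\{|y|:(x,y)\in Z(\xi)\}$, and use the initial box $[-r(\xi),r(\xi))^n$, which does not depend on $x$. Where the solution set is finite, let $T(x,\xi)$ be its index cycle and put

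$$y(x,\xi,u):=\sigma(T(x,\xi),u).$$

Elsewhere take the lexicographically least solution.

The solution set is a measurable compact-valued mapping of $(x,\xi)$; see [25, Chapter 14]. Hence its cardinality and its lexicographically ordered elements are Borel functions, as is $r$. The indices are limits of degrees on shrinking balls, and the degree is locally constant in the uniform norm. Thus $y$ is Borel. Parts (i) and (ii) follow from Lemma 2.4.

Apply Lemma 3.3 to $h(t,y)=H(x+t(x'-x),y,\xi)$. Here $\|\nabla_yh\|\le L(\xi)$ and $\|\partial_th\|\le L(\xi)\|x-x'\|$. Fatou's lemma, Fubini's theorem, and (5) give

$$\mathbb E\,\mathrm d(T(x,\xi),T(x',\xi))\le\|\chi\|_\infty\,\kappa\,\|x-x'\|.$$

Part (iii) follows by applying Theorem 3.1 for each fixed $\xi$. ∎

### 3.3. Right inverses of bounded variation.

Theorem 3.1 also has a purely deterministic consequence. We write $\mathrm{TV}(g;W)$ for the total variation of $g$ on an open set $W$.

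**THEOREM 3.5.** *Let $n\ge2$, let $\mathcal O\subset\mathbb R^n$ be bounded and open, and let $G:\overline{\mathcal O}\to\mathbb R^n$ be continuous and belong to $W^{1,n-1}(\mathcal O)$. Let $W$ be a component of $\mathbb R^n\setminus G(\partial\mathcal O)$ on which the degree of $G$ is nonzero. Then there is a Borel map $g:W\to\mathcal O$ with $G(g(w))=w$ for all $w\in W$ and*

$$\mathrm{TV}(g;W)\le C\int_{\mathcal O}\|\nabla G\|^{n-1}dy.$$

*Proof.* Denote the integral by $I$. We may assume that the degree is positive. Exhaust $W$ by open sets $W_1\Subset W_2\Subset\cdots$, and choose open sets $\mathcal O_j\Subset\mathcal O$ containing $G^{-1}(\overline W_{j+1})$. Let $G_j$ be a mollification of $G$ whose uniform distance from $G$ on $\overline{\mathcal O}_j$ is less than both $1/j$ and $\operatorname{dist}(G(\partial\mathcal O_j),\overline W_{j+1})$. Then $G_j$ has the same positive degree on $\mathcal O_j$ at each $w\in W_{j+1}$. By Jensen's inequality, $\int_{\mathcal O_j}\|\nabla G_j\|^{n-1}\le I$.

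By Sard's theorem, $G_j-w$ has an index cycle $T_j(w)$ on $\mathcal O_j$ for almost every $w\in W_{j+1}$. For a small vector $v$, apply Lemma 3.3 to $h(t,y)=G_j(y)-w-tv$ and integrate over $w$. Since $\int\chi_\varepsilon=1$, Fatou's lemma and Theorem 3.1, with a fixed initial box containing $\mathcal O$, yield

$$\mathbb E_u\int_{W_j}\|\sigma(T_j(w+v),u)-\sigma(T_j(w),u)\|\,dw\le CI\|v\|.$$

The variation in a coordinate direction is at most the lower limit of the $L^1$ norms of the difference quotients, along any sequence of steps tending to zero. A further use of Fatou's lemma gives $\mathbb E_u\mathrm{TV}(\sigma(T_j(\cdot),u);W_j)\le CI$. Some seed therefore gives a map $g_j:W_j\to\mathcal O$ with $\mathrm{TV}(g_j;W_j)\le CI$ and $\|G(g_j(w))-w\|\le1/j$ almost everywhere.

By compactness and lower semicontinuity in $BV$ [2, Chapter 3], a subsequence converges almost everywhere to a map $g$ with $\mathrm{TV}(g;W)\le CI$. Continuity gives $G(g(w))=w$, and hence $g(w)\in\mathcal O$, almost everywhere. On the remaining null set we use the lexicographically least preimage. ∎

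Applied locally to a homeomorphism in $W^{1,n-1}_{\rm loc}$, this recovers the theorem of [10] that its inverse is locally of bounded variation.

## 4. Sample average approximations.

In this section Assumption 2.1 holds with $\mathcal U\supset\mathcal X+\mu_0\mathcal B$ for some $\mu_0\in(0,1]$, and $y$ is the selection of Theorem 3.4. We assume that $f$ is Borel, that $|f|\le\beta$, and that $f(\cdot,\cdot,\xi)$ is Lipschitz with a modulus $\ell$ independent of $\xi$.

Write $\zeta:=(\xi,u)$ and $v(x,\zeta):=f(x,y(x,\xi,u),\xi)$. By (3),

$$\mathbb E|v(x,\zeta)-v(x',\zeta)|\le\Lambda\|x-x'\|,\qquad\Lambda:=\ell(1+C_n\kappa). \tag{11}$$

The function $v(\cdot,\zeta)$ may jump, and its pointwise derivative then misses part of the derivative of $\vartheta$ (Example 5.5). We therefore regularize the cost. Fix a smooth probability density $\phi$ on $\mathbb R^m$ supported in $\mathcal B$. For $0<\mu<\mu_0$ put

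$$v_\mu(x,\zeta):=\int v(x-\mu w,\zeta)\phi(w)\,dw.$$

Given independent copies $\zeta^1,\dots,\zeta^N$ of $\zeta$, consider the smooth program

$$\min_{x\in\mathcal X}\quad\vartheta_{N,\mu}(x):=\frac1N\sum_{i=1}^Nv_\mu(x,\zeta^i). \tag{12}$$

A point $x\in\mathcal X$ is stationary for (12) if $0\in\nabla\vartheta_{N,\mu}(x)+\mathcal N_{\mathcal X}(x)$, where $\mathcal N_{\mathcal X}$ is the normal cone. We denote by $\partial\vartheta$ the Clarke subdifferential [9], and by $\partial_\mu\vartheta(x):=\operatorname{conv}\partial\vartheta(x+\mu\mathcal B)$ the Goldstein subdifferential [15].

**THEOREM 4.1.** *Under the assumptions of this section the following statements hold.*

(i) *The function $\vartheta$ is Lipschitz on $\mathcal U$ with modulus $\Lambda$. Problem* (1) *has a solution, and every local minimizer satisfies*

$$0\in\partial\vartheta(x)+\mathcal N_{\mathcal X}(x). \tag{13}$$

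(ii) *There are $c_1,c_2>0$, depending only on $m,\phi,\beta,\Lambda$, and the diameter of $\mathcal X$, with the following property. For $0<\varepsilon\le1$, with probability at least*

$$1-c_1(\mu^2\varepsilon)^{-m}\exp(-c_2N\mu\varepsilon^2),$$

*every stationary point $x$ of* (12) *satisfies $\operatorname{dist}(0,\partial_\mu\vartheta(x)+\mathcal N_{\mathcal X}(x))\le\varepsilon$.*

(iii) *Let $\mu_N\to0$ and $N\mu_N/\log N\to\infty$, and let $x_N$ be stationary for* (12) *with $\mu=\mu_N$. Then w.p.1 every accumulation point of $\{x_N\}$ satisfies* (13).

*Proof.* Part (i) follows from (11) and the necessary optimality condition for Lipschitz programs [9].

Part (ii). Since $\int\nabla\phi=0$,

$$\nabla v_\mu(x,\zeta)=\frac1\mu\int[v(x-\mu w,\zeta)-v(x,\zeta)]\,\nabla\phi(w)\,dw.$$

With $b:=\int\|\nabla\phi\|$, this gives $\|\nabla v_\mu\|\le2\beta b/\mu$. By (11) it also gives $\mathbb E\|\nabla v_\mu\|\le\Lambda b$. Hence $\mathbb E\|\nabla v_\mu\|^2\le2\beta\Lambda b^2/\mu$. Bernstein's inequality, applied to each coordinate at a fixed $x$, yields

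$$\operatorname{Prob}\{\|\nabla\vartheta_{N,\mu}(x)-\mathbb E\nabla v_\mu(x,\zeta)\|>\varepsilon/2\}\le2m\exp(-c_2N\mu\varepsilon^2).$$

The map $\nabla v_\mu(\cdot,\zeta)$ is Lipschitz with modulus $\beta\mu^{-2}\int\|\nabla^2\phi\|$. A union bound over a net of $\mathcal X$ with mesh proportional to $\mu^2\varepsilon$ shows that, with the stated probability, the deviation is at most $\varepsilon$ on all of $\mathcal X$. Because $\vartheta$ is Lipschitz,

$$\mathbb E\nabla v_\mu(x,\zeta)=\int\nabla\vartheta(x-\mu w)\phi(w)\,dw\in\partial_\mu\vartheta(x),$$

which proves the claim.

Part (iii). Eventually $\mu_N\ge1/N$, so for each fixed $\varepsilon$ the failure probabilities in (ii) are summable in $N$. By the Borel–Cantelli lemma, w.p.1 there are $g_N\in\partial_{\mu_N}\vartheta(x_N)$ with $\operatorname{dist}(-g_N,\mathcal N_{\mathcal X}(x_N))\to0$. The vectors $g_N$ are bounded by $\Lambda$. The mapping $\partial\vartheta$ is upper semicontinuous with convex values, and $\mathcal N_{\mathcal X}$ has a closed graph. Passing to a subsequence gives (13). ∎

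## 5. Applications to SMPECs.

### 5.1. Variational inequality constraints.

Let $\Upsilon\subset\mathbb R^n$ be nonempty, compact, and convex, with Euclidean projection $\Pi$. Consider the problem of finding $y\in\Upsilon$ such that

$$(F(y)-\xi)^T(y'-y)\ge0\qquad\forall y'\in\Upsilon. \tag{14}$$

Let $\mathfrak M$ be the set of $L$-Lipschitz maps $F:\Upsilon\to\mathbb R^n$ with $\|F(y)-y\|\le r$ on $\Upsilon$, equipped with the uniform norm. Suppose that $\xi$ has a density bounded by a continuous function $\bar p$ with

$$\Gamma:=\int_{\mathbb R^n}\max_{\|w\|\le r+1}\bar p(z+w)\,dz<\infty. \tag{15}$$

This holds for every nondegenerate Gaussian distribution and for every bounded density with compact support.

**THEOREM 5.1.** *There is a Borel map $Y:\mathfrak M\times\mathbb R^n\times[0,1]\to\Upsilon$ such that $Y(F,\xi,u)$ always solves* (14) *and, for every distribution satisfying* (15) *and all $F,F'\in\mathfrak M$,*

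$$\mathbb E\|Y(F,\xi,u)-Y(F',\xi,u)\|\le C\,(L+1)^{n-1}\,\Gamma\,\|F-F'\|_\infty. \tag{16}$$

*Proof.* Let $H_F(z):=F(\Pi(z))+z-\Pi(z)$ be the normal map. If $H_F(z)=\xi$, then $\Pi(z)$ solves (14); see [13]. The map $H_F$ is $(L+1)$-Lipschitz and $\|H_F(z)-z\|\le r$. Hence the zeros of $H_F-\xi$ lie in $\xi+r\mathcal B$, and its degree is 1. For $\varepsilon\le1$, Fubini's theorem gives

$$\mathbb E\operatorname{vol}\{z:\|H_F(z)-\xi\|\le\varepsilon\}\le\omega_n\Gamma\varepsilon^n,\qquad\mathbb E\int\chi_\varepsilon(H_F(z)-\xi)\,dz\le\Gamma. \tag{17}$$

Select a zero as in the proof of Theorem 3.4, with initial box $\xi+[-r-1,r+1)^n$, and let $Y$ be its projection. The first bound in (17) shows that, for each $F$, there are finitely many zeros w.p.1.

The set $\mathfrak M$ is convex. We may therefore apply Lemma 3.3 to $h(t,\cdot)=H_{(1-t)F+tF'}-\xi$, for which $\|\partial_th\|\le\|F-F'\|_\infty$. Fatou's lemma, the second bound in (17), and Theorem 3.1 give (16). ∎

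**COROLLARY 5.2.** *Let $F(x,y)$ be Lipschitz on $(\mathcal X+\mu_0\mathcal B)\times\Upsilon$, where $0<\mu_0\le1$. Let* (15) *hold with $r=\max\|F(x,y)-y\|$, and let $f$ be as in section* 4. *Then the SMPEC whose second stage is* (14) *with $F=F(x,\cdot)$ has an equilibrium selection that is Lipschitz in the mean and for which all conclusions of Theorem* 4.1 *hold.*

*Proof.* By the preceding proof, $H(x,z,\xi)=H_{F(x,\cdot)}(z)-\xi$ satisfies Assumption 2.1 with $\mathcal O=\mathbb R^n$. Apply Theorems 3.4 and 4.1 with the cost $f(x,\Pi(z),\xi)$. ∎

The same rule serves all maps in $\mathfrak M$. Thus any approximation $F_\mu\in\mathfrak M$ with $\|F_\mu-F\|_\infty=O(\mu)$ gives selections that converge in the mean at the rate $O(\mu)$, to a limit that does not depend on the approximation. If the approximate problem has a unique solution, the rule returns that solution.

### 5.2. Examples.

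Let $g(y):=y-2\operatorname{mid}(-1,y,1)$, where mid denotes the median.

*Example* 5.3. Let $H(x,y)=g(y)-x$ on $[-2,2]\times\mathbb R$. The degree is 1, and the set in (5) has length at most $6\varepsilon$, so Assumption 2.1 holds. The solutions are $x-2$ for $x\le1$, $-x$ for $|x|\le1$, and $x+2$ for $x\ge-1$.

No selection is continuous, so the seed cannot be omitted in Theorem 3.4. For $f=y$, the optimistic and pessimistic costs are discontinuous. At $x=0$, every continuous function at uniform distance less than 1 from $H$ on $[-3,3]$ has at least three zeros. Hence there is no regularization in the sense of [21]. In contrast, choosing $x+2$ if $x\ge2u-1$, and $x-2$ otherwise, is Lipschitz in the mean.

*Example* 5.4. Giving all solutions equal probability does not yield (3), even with additive noise. Let $\xi$ be uniform on $(0,1)$ and let $l$ be a positive integer. Put $h_l(y):=2\operatorname{dist}(ly,\mathbb Z)$ on $[2,3]$ and $h_l:=0$ elsewhere. The function

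$$H(x,y,\xi)=g(y)+x\,h_l(y)-\xi,\qquad0\le x\le1/l,$$

satisfies Assumption 2.1 with $L=4$ and $\kappa=64$.

At $x=0$ the average of the solutions is $\xi/3$. At $x=1/l$, with probability $(l-1)/(2l)$, the solution $\xi+2$ is replaced by three solutions within $1/l$ of it. The average then becomes $(3\xi+4)/5+O(1/l)$. Otherwise the average changes by $O(1/l)$. Its expectation thus increases by at least $2/5-O(1/l)$ over an interval of length $1/l$.

*Example* 5.5. In (14), let $\Upsilon=[0,1]$, let $F(x,y)=x$ with $x\in(0,1)$, and let $\xi$ be uniform on $(0,1)$. The solution is unique w.p.1 and equals $\mathbf 1\{\xi>x\}$. Hence $\mathbb E|y(x)-y(x')|^p=|x-x'|$, and the $L^1$ norm in (3) cannot be replaced by an $L^p$ norm with $p>1$.

For $f=y+x^2$, the objective $\vartheta(x)=1-x+x^2$ is minimized at $1/2$, where the expected pointwise derivative is 1. A stationarity condition based on pointwise derivatives therefore fails at the minimizer, whereas (13) holds.

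## Appendix.

We use the notation introduced before Lemma 3.2. Distances are taken in the maximum norm.

We first record a subdivision estimate. Let $\mathcal E$ be a measurable family of boxes with $S(Q)>0$. Divide each of them into $J^n$ congruent boxes, and let $\mathcal E^{(J)}$ be the family of pieces with positive charge. Each $Q$ has at least one such piece. For each of the $J^n$ positions, the map from $Q$ to its piece in that position is linear with determinant $J^{-n}$. Therefore

$$\lambda(\mathcal E^{(J)})\ge J^{-2n}\lambda(\mathcal E). \tag{18}$$

Let $\mathcal D$ be the family of boxes in $\mathcal P_k(S,z,B-1)$ at distance at least $\rho_{k+1}/4$ from $a$.

**LEMMA A.1.** *For each $\gamma>0$ there is $e(\gamma)>0$, depending only on $n$ and $\gamma$, such that $\lambda_k(\mathcal D)\ge\gamma$ implies $D\ge e(\gamma)\rho_k$. In particular,*

$$|z-a|\ge(A+1)\rho_k\quad\Longrightarrow\quad D\ge e(c)\rho_k. \tag{19}$$

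*Proof.* The boxes in $\mathcal D^{(M^2)}$ have width at most $\rho_{k+2}$ and centers within $B\rho_k$ of $z$. Cover the possible centers by $(2BM^2)^n$ cubes of side $\rho_{k+2}$. By (18), some subfamily $\mathcal E\subset\mathcal D^{(M^2)}$ has all its centers in one cube and satisfies

$$\lambda_k(\mathcal E)\ge\gamma':=\gamma M^{-4n}(2BM^2)^{-n}.$$

Consider the levels $l=k,k+1,k+2$. As long as all boxes accepted from level $k$ on belong to $\mathcal E$ and no cut has been made, we have $\mathcal E\subset\mathcal P_l(S,z_l,B)$. The next accepted box then lies in $\mathcal E$ with probability at least $p:=\gamma'/(2B)^n$.

Hence, with probability at least $p^3$, either a cut is made with a box of $\mathcal E$, or $z_{k+3}$ is the center of a box of $\mathcal E$. In the first case $\sigma$ lies in that box, by (7). In the second, $|\sigma-z_{k+3}|\le2B\rho_{k+3}\le\rho_{k+1}/8$, because $M^2\ge16B$. In both cases $|\sigma-a|\ge\rho_{k+1}/8$. We may take $e(\gamma):=p^3/(8M)$.

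If $|z-a|\ge(A+1)\rho_k$, then $\mathcal P_k(S,z,A)\subset\mathcal D$. Admissibility gives (19). ∎

**LEMMA A.2.** *There is $e_0>0$, depending only on $n$, such that $D<e_0\rho_k$ implies*

$$|z-a|\le(A+1)\rho_k\qquad\text{and}\qquad\lambda_{k+1}(\mathcal P_{k+1}(S,a,1))\ge3c. \tag{20}$$

*Proof.* Put $\gamma_0:=c^2M^{-2n}3^{-n}$ and $e_0:=\min\{e(c),e(\gamma_0)\}$. Lemma A.1 gives the first inequality, and also $\lambda_k(\mathcal D)<\gamma_0\le c/3$.

Let $\mathcal E$ consist of the boxes in $\mathcal P_k(S,z,A)$ that contain the cube $\{y:|y-a|\le\rho_{k+1}\}$. Any other box of $\mathcal P_k(S,z,A)$ either belongs to $\mathcal D$ or meets this cube without containing it. In the latter case some endpoint $s_i$ or $t_i$ is within $\rho_{k+1}$ of $a_i$. For fixed $i$, the possible pairs $(s_i,t_i)$ have area at most $4\rho_{k+1}\rho_k$, and those in each other coordinate have area at most $2\rho_k^2$. These boxes thus have $\lambda_k$-measure at most $n2^{n+1}/M=c/3$. By admissibility,

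$$\lambda_k(\mathcal E)\ge c/3.$$

Let $\mathcal G$ be the family of boxes for which all the numbers $a_i-s_i$ and $t_i-a_i$ lie in $[\rho_{k+1}/4,\rho_{k+1}/2]$. Then $\mathcal G\subset\mathcal Q_{k+1}(a,1)$ and $\lambda_{k+1}(\mathcal G)=16^{-n}=6c$. Put $\mathcal G_0:=\{Q'\in\mathcal G:S(Q')\le0\}$.

For $(Q,Q')\in\mathcal E\times\mathcal G_0$, the hyperplanes through the faces of $Q'$ divide $Q$ into $3^n$ boxes, one of which is $Q'$. Since $S(Q)>0\ge S(Q')$, one of the other pieces has positive charge. That piece belongs to $\mathcal D$.

For a fixed position of the piece, its $2n$ endpoints are $2n$ distinct coordinates of $(Q,Q')\in\mathbb R^{4n}$. Each of the other $2n$ coordinates ranges over an interval of length at most $\rho_k$. Fubini's theorem gives

$$\lambda_k(\mathcal E)\,\lambda_k(\mathcal G_0)\le3^n\lambda_k(\mathcal D)<c^2M^{-2n}.$$

Hence $\lambda_{k+1}(\mathcal G_0)=M^{2n}\lambda_k(\mathcal G_0)<3c$. The family $\mathcal G\setminus\mathcal G_0$ proves the second inequality. ∎

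*Proof of Lemma* 3.2. If $D\ge e_0\rho_k$, both claims follow from (7) and $\lambda_k(\mathcal P)\le(2B)^n$. So assume that $D<e_0\rho_k$, in which case (20) holds. We use three facts.

First, $D$ is the average of $V_k$ over $\mathcal P$, so

$$\int_{\mathcal P}V_k\,d\lambda_k\le(2B)^nD. \tag{21}$$

Second, every possible outcome of Step 2 is admissible. Applying (19) to it gives

$$|q(Q)-a|\ge(A+1)\rho_{l+1}\quad\Longrightarrow\quad V_l(Q)\ge e(c)\rho_{l+1}. \tag{22}$$

Third, (20) gives

$$|q-a|\le(A-1)\rho_{k+1}\quad\Longrightarrow\quad\alpha_{k+1}(S,q)\ge3c. \tag{23}$$

In particular, no cut follows the acceptance of a box $Q\in\mathcal P$ with $|q(Q)-a|\le\rho_k$. For such a box, $V_k(Q)$ is the average of $V_{k+1}$ over $\mathcal P_{k+1}(S,q(Q),B)$. The $\lambda_{k+1}$-measure of this family lies between $c$ and $(2B)^n$.

Write $\mathcal R(R):=\mathcal P_{k+1}(S,a,R)$ and

$$I:=\int_{\mathcal R(B-1)}V_{k+1}\,d\lambda_{k+1}.$$

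By (6) and (20), $\mathcal R(B+M)\subset\mathcal P$. For $Q\in\mathcal R(1)$ we have $\mathcal P_{k+1}(S,q(Q),B)\supset\mathcal R(B-1)$, and so $V_k(Q)\ge(2B)^{-n}I$. Since $\lambda_k(\mathcal R(1))\ge3cM^{-2n}$, (21) yields

$$I\le CD. \tag{24}$$

Part (i). Let $\mathcal R^*:=\mathcal R(B+M)\setminus\mathcal R(B-1)$. By (22), $V_k\ge e(c)\rho_{k+1}$ on $\mathcal R^*$. Then (21) gives $\lambda_{k+1}(\mathcal R^*)\le CD/\rho_k$. By (7), $V_{k+1}\le C\rho_k$ on $\mathcal R^*$. If $Q\in\mathcal P$ and $|q(Q)-a|\le\rho_k$, then $\mathcal P_{k+1}(S,q(Q),B)\subset\mathcal R(B+M)$. Consequently

$$V_k(Q)\le c^{-1}\big(I+C\rho_k\,\lambda_{k+1}(\mathcal R^*)\big)\le CD.$$

Part (ii). By (23), every $Q\in\mathcal F$ satisfies $(A-1)\rho_{k+1}<|q(Q)-a|\le(A+1)\rho_{k+1}$. A piece $Q'\in\mathcal F^{(M)}$ therefore has width at most $\rho_{k+1}$ and satisfies

$$(A+1)\rho_{k+2}\le(A-1-M/2)\rho_{k+1}\le|q(Q')-a|\le(A+1+M/2)\rho_{k+1}\le(B-1)\rho_{k+1}.$$

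Thus $\mathcal F^{(M)}\subset\mathcal R(B-1)$, and (22) gives $V_{k+1}\ge e(c)\rho_{k+2}$ on $\mathcal F^{(M)}$. By (18) and (24),

$$\lambda_k(\mathcal F)\le\lambda_{k+1}(\mathcal F^{(M)})\le\frac{I}{e(c)\rho_{k+2}}\le\frac{CD}{\rho_k}.\qquad∎$$

## REFERENCES

[1] G. Alberti and L. Ambrosio, *A geometrical approach to monotone functions in $\mathbb R^n$*, Math. Z., 230 (1999), pp. 259–316.

[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford, 2000.

[3] L. Ambrosio and B. Kirchheim, *Currents in metric spaces*, Acta Math., 185 (2000), pp. 1–80.

[4] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, NJ, 2009.

[5] A. Bressan and G. Colombo, *Extensions and selections of maps with decomposable values*, Studia Math., 90 (1988), pp. 69–86.

[6] M. S. Charikar, *Similarity estimation techniques from rounding algorithms*, in Proceedings of the 34th ACM Symposium on Theory of Computing, 2002, pp. 380–388.

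[7] X. Chen, A. Shapiro, and H. Sun, *Convergence analysis of sample average approximation of two-stage stochastic generalized equations*, SIAM J. Optim., 29 (2019), pp. 135–161.

[8] S. Cianchi, A. Sanjab, and S. Grammatico, *Induced Stackelberg Equilibrium Seeking via Iterative Tikhonov Regularization*, preprint, arXiv:2604.26746, 2026.

[9] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[10] M. Csörnyei, S. Hencl, and J. Malý, *Homeomorphisms in the Sobolev space $W^{1,n-1}$*, J. Reine Angew. Math., 644 (2010), pp. 221–235.

[11] S. Cui, U. V. Shanbhag, and F. Yousefian, *Complexity guarantees for an implicit smoothing-enabled method for stochastic MPECs*, Math. Program., 198 (2023), pp. 1153–1225.

[12] Y. M. Ermoliev, V. I. Norkin, and R. J.-B. Wets, *The minimization of semicontinuous functions: Mollifier subgradients*, SIAM J. Control Optim., 33 (1995), pp. 149–167.

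[13] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[14] I. Fonseca and W. Gangbo, *Degree Theory in Analysis and Applications*, Oxford University Press, Oxford, 1995.

[15] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program., 13 (1977), pp. 14–22.

[16] S. Han and J.-S. Pang, *Continuous selections of solutions to parametric variational inequalities*, SIAM J. Optim., 34 (2024), pp. 870–892.

[17] S. Hencl, P. Koskela, and J. Onninen, *Homeomorphisms of bounded variation*, Arch. Ration. Mech. Anal., 186 (2007), pp. 351–360. (A precursor of [10].)

[18] R. L. Jerrard and H. M. Soner, *Functions of bounded higher variation*, Indiana Univ. Math. J., 51 (2002), pp. 645–677.

[19] R. B. Kearfott, *An efficient degree-computation method for a generalized method of bisection*, Numer. Math., 32 (1979), pp. 109–127.

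[20] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, J. ACM, 49 (2002), pp. 616–639.

[21] F. Meng and H. Xu, *A regularized sample average approximation method for stochastic mathematical programs with nonsmooth equality constraints*, SIAM J. Optim., 17 (2006), pp. 891–919.

[22] A. Naor and G. Schechtman, *Planar earthmover is not in $L_1$*, SIAM J. Comput., 37 (2007), pp. 804–826.

[23] J.-S. Pang, *A degree-theoretic approach to parametric nonsmooth equations with multivalued perturbed solution sets*, Math. Program., 62 (1993), pp. 359–383.

[24] A. Parusiński and A. Rainer, *Selections of bounded variation for roots of smooth polynomials*, Selecta Math. (N.S.), 26 (2020); arXiv:1705.10492.

[25] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

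[26] D. Salas and A. Svensson, *Existence of solutions for deterministic bilevel games under a general Bayesian approach*, SIAM J. Optim., 33 (2023), pp. 2311–2340.

[27] M. Solla and J. O. Royset, *Optimistic Bilevel Optimization with Composite Lower-Level Problem*, preprint, arXiv:2602.05417, 2026.
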